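# A short proof of the bias formula for a gamma-penalized variance parameter via the polynomial score equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Chung, Rabe-Hesketh, Gelman, Liu and Dorie on the order-$J^{-1}$ bias of the maximum likelihood and maximum penalized likelihood estimators of a group-level standard deviation. As in that theorem, the model is the balanced normal varying-intercept model with $J$ groups, known mean and residual variance, and a positive true standard deviation. One argument covers both estimators and every gamma penalty with shape $\alpha\ge1$ and rate $\lambda\ge0$. It consists of an inequality that holds for every dataset and a multiplication of the score equation by a conjugate factor. The only probabilistic input is the chi-squared moment generating function. The argument improves the stated remainder from $o(J^{-1})$ to $O(J^{-3/2})$. It also corrects the sign of the term in $\lambda$, which does not affect the conclusion for the default penalty.

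**Keywords:** Higher-order Bias, Multilevel Model, Penalized Likelihood, Variance Estimation

# 1 Introduction

In a multilevel model with few groups, maximum likelihood (ML) often estimates the group-level standard deviation as zero. Chung et al. (2012) prevent this by multiplying the likelihood by a gamma density. Their Theorem 3 gives the bias, at order $J^{-1}$ in the number of groups, of the ML estimator and of the resulting maximum penalized likelihood (MPL) estimator. For their default penalty the two biases are equal and opposite.

Chung et al. observe that the MPL estimator solves a quintic. They take consistency and asymptotic normality from Miller (1977) and Fu and Gleser (1975) and then work with expansions of the penalized log-likelihood. For an outline of the proof they refer to a supplement and to Dorie (2012). We have not had access to those two documents, so our comparison is with the method as described in the main text of February 2012.

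The coefficient of $J^{-1}$ is easy to predict from the formulas of Cox and Snell (1968) and Firth (1993). The work lies in showing that it describes the actual expectation of the estimator. Near zero the Fisher information vanishes and the derivative of the log penalty is unbounded, so the remainder of a local expansion is not obviously negligible in mean. Gusev (1975, 1976) develops a general theory of stochastic expansions and moment expansions that includes posterior modes in smooth models. The recent bias theorem of Makalic and Schmidt (2026, Theorem 5.1) for a penalized likelihood estimator assumes both the Cox–Snell expansion and uniform integrability of the remainder.

Closely related estimators are studied in small area estimation under the name adjusted maximum likelihood. Li and Lahiri (2010) and Hirose and Lahiri (2018) give order-$J^{-1}$ biases for estimators of the variance and of shrinkage factors, allowing covariates and unequal sampling variances. For a pure power penalty and equal variances, Morris and Tang (2011) obtain the estimator by solving a quadratic. That reduction is not available when the gamma rate is positive.

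## 1.1 Outline of the argument

We first bound the distance between the two estimators for every dataset. This takes the place of both the limit theory and the tail estimates. We then multiply the score equation by a factor that removes the need to divide by the estimator. Every remainder is then a polynomial in quantities whose moments are already bounded, so expectations can be taken directly. The log-likelihood is differentiated only once.

The individual devices are familiar. Comparing a criterion at two points is standard in M-estimation. The multiplication is a form of the identity $1/(1+u)=1-u+u^2/(1+u)$ used for ratio estimators, and the last step is the second-order delta method. Our contribution is to combine them into a short and complete proof.

Section 2 defines the estimators, Section 3 contains the proof, and Section 4 is a brief discussion.

# 2 Penalized likelihood estimation of $\sigma_\theta$

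## 2.1 The model and the ML estimator

Let

$$y_{ij}=\mu+\theta_j+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J,$$

where the $\theta_j\sim N(0,\sigma_\theta^2)$ and $\epsilon_{ij}\sim N(0,\sigma_\epsilon^2)$ are all independent, and $\mu$ and $\sigma_\epsilon>0$ are known. We write $\sigma$ for $\sigma_\theta$ and $\sigma_0$ for its true value, and set

$$v=\frac{\sigma_\epsilon^2}{n},\qquad \tau=v+\sigma_0^2,\qquad S=\frac1J\sum_{j=1}^J(\bar y_{\cdot j}-\mu)^2\sim\frac{\tau}{J}\chi^2_J .$$

The log-likelihood, up to a constant, and its derivative are

$$\ell(\sigma)=-\frac J2\left\{\log(v+\sigma^2)+\frac{S}{v+\sigma^2}\right\},\qquad \ell'(\sigma)=\frac{J\sigma(S-v-\sigma^2)}{(v+\sigma^2)^2}.\tag{1}$$

The ML estimator is therefore $m=\hat\sigma^{\rm ML}=\sqrt{\max(S-v,0)}$.

## 2.2 The gamma penalty and the score equation

Take $\alpha\ge1$ and $\lambda\ge0$, and put $a=\alpha-1$. The MPL estimator $\hat\sigma=\hat\sigma^{\rm MPL}$ maximizes

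$$\sigma^{a}e^{-\lambda\sigma}e^{\ell(\sigma)}\tag{2}$$

over $\sigma\ge0$, with $0^0=1$. This function is continuous and at most $\sigma^{a-J}$, so a maximizer exists when $J>a$. If there are several, any measurable choice will do. The ML estimator is the special case $a=\lambda=0$. (For $\alpha<1$, (2) is unbounded at the origin and has no finite maximum.)

Setting the logarithmic derivative of (2) to zero and clearing denominators gives

$$J\hat\sigma^2(v+\hat\sigma^2-S)=g(\hat\sigma),\qquad\text{where } g(\sigma)=(a-\lambda\sigma)(v+\sigma^2)^2.\tag{3}$$

Equation (3) also holds on the boundary, because $\hat\sigma=0$ requires $a=0$, and then both sides vanish.

# 3 Theoretical properties

## 3.1 Distance between the two estimators

**Property 1.** *If $J\ge4a$, then for every dataset*

$$|\hat\sigma^2-m^2|\le 2(v+m^2)\sqrt{\frac{a+\lambda m}{J}}.\tag{4}$$

*Proof.* Let $\Delta=|\hat\sigma^2-m^2|$ and $w=v+m^2=\max(S,v)$.

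If $\hat\sigma\ge m$, then both $\hat\sigma^2$ and $v+\hat\sigma^2-S$ are at least $\Delta$. Thus (3) gives $J\Delta^2\le g(\hat\sigma)\le a(w+\Delta)^2$. Taking square roots and using $\sqrt{a/J}\le1/2$, we get $\Delta\le2w\sqrt{a/J}$.

If $\hat\sigma<m$, then $S-v=m^2>0$ and $\hat\sigma^ae^{-\lambda\hat\sigma}\le m^a$. Since (2) is at least as large at $\hat\sigma$ as at $m$,

$$\lambda m\ \ge\ \ell(m)-\ell(\hat\sigma)\ \ge\ \frac{J}{w^2}\int_{\hat\sigma}^{m}t(m^2-t^2)\,dt\ =\ \frac{J\Delta^2}{4w^2},$$

where the second inequality uses (1). Hence $\Delta\le2w\sqrt{\lambda m/J}$. $\square$

## 3.2 Asymptotic bias

**Theorem 2.** *In the model of Section 2.1, fix $\sigma_0>0$, $\alpha\ge1$ and $\lambda\ge0$. As $J\to\infty$,*

$$E(\hat\sigma^{\rm ML})=\sigma_0-\frac{1}{4\sigma_0^3J}\left(\frac{\sigma_\epsilon^2}{n}+\sigma_0^2\right)^2+O(J^{-3/2}),$$

$$E(\hat\sigma^{\rm MPL})=\sigma_0+\left(\frac{\alpha-1-\lambda\sigma_0}{2}-\frac14\right)\frac{1}{\sigma_0^3J}\left(\frac{\sigma_\epsilon^2}{n}+\sigma_0^2\right)^2+O(J^{-3/2}).$$

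*The formulas remain valid if $n$ varies arbitrarily with $J$ and $\lambda$ varies in a bounded set. In particular, for the default penalty ($\alpha=2$, with $\lambda=0$ or $\lambda\to0$), the ML and MPL biases are $-\tau^2/(4\sigma_0^3J)$ and $+\tau^2/(4\sigma_0^3J)$, respectively, up to $o(J^{-1})$.*

*Proof.* Write $X=O_*(J^{-r})$ if $\limsup_J E|J^rX|^k<\infty$ for every positive integer $k$. By the Minkowski and Cauchy–Schwarz inequalities, $O_*$ obeys the usual rules for sums and products. It also implies $E(X)=O(J^{-r})$. The numbers $v$, $\tau$, $\lambda$ and the coefficients of $g$ stay bounded under the hypotheses. Put

$$D=S-\tau,\qquad U=\hat\sigma^2-\sigma_0^2,\qquad d=\hat\sigma-\sigma_0 .$$

*Step 1: $D$, $U$ and $d$ are $O_*(J^{-1/2})$.* For $Z=\sqrt J\,D/\tau$ and $J>4$, the chi-squared moment generating function gives

$$E(e^{\pm Z})=e^{\mp\sqrt J}\,(1\mp2/\sqrt J)^{-J/2}\to e .$$

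Since $|Z|^k\le k!\,(e^Z+e^{-Z})$, the claim holds for $D$. Next, $m^2=\max(\sigma_0^2+D,0)$ gives $|m^2-\sigma_0^2|\le|D|$. In particular $m=O_*(1)$, so the right side of (4) is $O_*(J^{-1/2})$. The claim follows for $U$ because $|U|\le|\hat\sigma^2-m^2|+|D|$, and for $d$ because $|d|\le|U|/\sigma_0$.

*Step 2: multiply by the conjugate.* Equation (3) reads $(\sigma_0^2+U)(U-D)=g(\hat\sigma)/J$. Multiplying by $\sigma_0^2-U$ gives the exact identity

$$\sigma_0^4\,(U-D)=\frac{(\sigma_0^2-U)\,g(\hat\sigma)}{J}+U^2(U-D).\tag{5}$$

By Step 1 the last term is $O_*(J^{-3/2})$. Because $g$ is a polynomial, $g(\hat\sigma)=g(\sigma_0+d)=g(\sigma_0)+O_*(J^{-1/2})$. Therefore

$$2\sigma_0d+d^2=U=D+\frac{g(\sigma_0)}{\sigma_0^2J}+O_*(J^{-3/2}).\tag{6}$$

*Step 3: solve for $d$ and take expectations.* As $d^2=O_*(J^{-1})$, equation (6) gives $d=D/(2\sigma_0)+O_*(J^{-1})$. Squaring yields $d^2=D^2/(4\sigma_0^2)+O_*(J^{-3/2})$. Substituting this in (6), we obtain

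$$d=\frac{D}{2\sigma_0}-\frac{D^2}{8\sigma_0^3}+\frac{(a-\lambda\sigma_0)\tau^2}{2\sigma_0^3J}+O_*(J^{-3/2}).\tag{7}$$

Since $E(D)=0$ and $E(D^2)=2\tau^2/J$, the expectation of (7) is the MPL formula. Setting $a=\lambda=0$ gives the ML formula. $\square$

## 3.3 Connection to the original statement

Theorem 2 is Theorem 3 of Chung et al. (2012) with a smaller remainder. Two points in the February 2012 text need comment.

**Sign of the rate term.** The printed MPL formula has $\alpha+\lambda\sigma_0-1$ where Theorem 2 has $\alpha-1-\lambda\sigma_0$. For the density proportional to $\sigma^{\alpha-1}e^{-\lambda\sigma}$ defined in that paper, Theorem 2 shows that the printed formula fails for every fixed $\lambda>0$. The two formulas agree in the default limit $\lambda\to0$.

The sign can also be checked without asymptotics. Suppose $x$ and $x'$ maximize the logarithm of (2) at rates $\lambda<\lambda'$. Adding the two optimality inequalities gives $(\lambda'-\lambda)(x-x')\ge0$. Raising the rate therefore cannot raise the estimate or its mean.

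**Centering of the group means.** Chung et al. assume that $\mu$ is known, but their displayed ML estimator centers the group means at $\bar y_{\cdot\cdot}$. Their ML bias formula is the one for centering at $\mu$, which is the convention used above.

Our proof covers the other centering too. It replaces $S$ by $S-(\bar y_{\cdot\cdot}-\mu)^2$, and (1) becomes the profile log-likelihood for unknown $\mu$. The subtracted term is distributed as $\tau\chi_1^2/J$, so $D$ is still $O_*(J^{-1/2})$, and (4)–(7) are unchanged. Now $E(D)=-\tau/J$ and $E(D^2)=2\tau^2/J+O(J^{-3/2})$. Both biases then acquire the additional term $-\tau/(2\sigma_0J)$.

# 4 Discussion

The obvious way to use the score equation (3) is to divide it by $\hat\sigma^2$. One must then control negative moments of the estimator, or treat separately the event that it is near zero. Identity (5) avoids both tasks, since it calls for division only by the constant $\sigma_0^4$. Property 1 supplies the positive moments that remain. It applies to any global maximizer, so the roots of the quintic never have to be counted or identified.

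The proof uses the balanced design to reduce the data to the single statistic $S$, and it uses $\sigma_0>0$ in all three steps. The original theorem has both restrictions. We make no claim here about unbalanced designs or about true values that approach the boundary as $J$ grows.

# References

Chung, Y., Rabe-Hesketh, S., Gelman, A., Liu, J., and Dorie, V. "A non-degenerate estimator for hierarchical variance parameters via penalized likelihood estimation." Manuscript, February 10 (2012).

Cox, D. R. and Snell, E. J. "A general definition of residuals." *Journal of the Royal Statistical Society, Series B*, 30(2):248–275 (1968).

Dorie, V. "Mixed Methods for Mixed Models: Bayesian Point Estimation and Classical Uncertainty Measures in Multilevel Models." Ph.D. thesis, Columbia University (2012), as cited by Chung et al.

Firth, D. "Bias reduction of maximum likelihood estimates." *Biometrika*, 80(1):27–38 (1993).

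Fu, J. and Gleser, L. "Classical asymptotic properties of a certain estimator related to the maximum likelihood estimator." *Annals of the Institute of Statistical Mathematics*, 27(1):213–233 (1975).

Gusev, S. I. "Asymptotic expansions associated with some statistical estimates in the smooth case. I. Decompositions of random variables." *Teoriya Veroyatnostei i ee Primeneniya*, 20(3):488–514 (1975).

Gusev, S. I. "Asymptotic expansions associated with some statistical estimates in the smooth case. II. Expansions of moments and distributions." *Teoriya Veroyatnostei i ee Primeneniya*, 21(1):16–33 (1976).

Hirose, M. Y. and Lahiri, P. "Estimating variance of random effects to solve multiple problems simultaneously." *The Annals of Statistics*, 46(4):1721–1741 (2018).

Li, H. and Lahiri, P. "An adjusted maximum likelihood method for solving small area estimation problems." *Journal of Multivariate Analysis*, 101(4):882–892 (2010).

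Makalic, E. and Schmidt, D. F. "Asymptotic theory and first-order bias of the Wallace–Freeman estimator." arXiv:2604.01568 (2026).

Miller, J. "Asymptotic properties of maximum likelihood estimates in the mixed model of the analysis of variance." *The Annals of Statistics*, 5(4):746–762 (1977).

Morris, C. and Tang, R. "Estimating random effects via adjustment for density maximization." *Statistical Science*, 26(2):271–287 (2011).
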